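# From Well-Mixed to Nearly Well-Mixed Highest-Earning Imitation: Leaders and Fluctuations That Do Not Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large well-mixed two-strategy population that copies its highest earner, the strategy shares settle near an equilibrium of the mean dynamics. We show that arbitrarily weak network disorder can destroy this conclusion. Give each pair of agents an independent contact probability, drawn from a fixed non-constant law supported close to one, and start near a nondegenerate attracting interior equilibrium. The fluctuations then vanish with population size if and only if the two highest utilities have slopes of opposite signs there. Otherwise, as in every snowdrift game, the shares keep swinging by an amount of the order of the variance of the contact probabilities. This holds over stretched-exponential times for heterogeneous populations with polynomial utilities, and in stationarity for a single type. We also find the exact large-population limit of the snowdrift game on Erdős–Rényi graphs with a small, fixed, generic edge probability $p$, from a random start below the equilibrium. The population freezes with exactly $K$ agents and their neighbors cooperating, for an explicit $K$. As $p\to0$, the cooperation level tends to the reciprocal of the normalized temptation payoff, which lies strictly above the equilibrium.

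## I. Introduction

Copying the most successful person one knows is among the simplest ways to make a repeated decision. In a finite population, this rule can produce fluctuations that never end [2]. Aghaeeyan and Ramazi [1] studied whether they matter in large well-mixed populations with two strategies. They proved that the mean dynamics converge to equilibria and used stochastic approximation [3] to conclude that the fluctuations vanish with population size. Their study of mixed populations suggests that structured populations could be approached in a similar way [4].

No real population is exactly well mixed, so it matters whether the prediction survives when contacts are only statistically uniform. For switching rates that are Lipschitz functions of neighborhood averages, the mean dynamics remain valid on dense random networks [5]. Highest-earning imitation is not such a rule. On networks it goes back to Nowak and May [6], and simulations at low degrees show that it is unusually sensitive to the network [7]. To our knowledge, its limit on dense random networks has not been determined.

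We make three contributions.

First, we derive the drift of the process on a dense random network. It contains a rank-dependent term that is absent from the mean dynamics (**Lemma 1**).

Second, we decide which nondegenerate attracting interior equilibria survive weak disorder in the contact probabilities. If the two highest utilities have slopes of opposite signs, the fluctuations around the equilibrium vanish. If the signs agree and the contact probabilities are bounded away from zero, the fluctuations persist, and we find their order of magnitude. This holds over stretched-exponential times for any number of types (**Theorem 1**) and in stationarity for one type (**Corollary 1**).

Third, we compute the limit for the snowdrift game on Erdős–Rényi graphs, for an explicit range of fixed edge probabilities and a random start below the equilibrium (**Theorem 2**). It differs from the well-mixed limit by an amount of order one.

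The intuition that cooperators gain from being copied, while defectors lose from it, is not new. It appears in work on rings [8] and on hubs of scale-free networks [9]. Our networks have no hubs or geometry. The point is that random payoff differences of vanishing size are amplified until a bounded number of agents steer the population. The drift we obtain resembles that of rank-based diffusions [10], although we use no results about them.

**Notations.** We write $[k]=\{1,\dots,k\}$ and $r_+=\max(r,0)$. "With high probability" (whp) means with probability tending to one as the population size $N\to\infty$. Throughout,
$$\varepsilon=N^{-0.45},\qquad t_{\max}=\exp(N^{0.05}).$$
Constants in $O(\cdot)$ may depend on all fixed parameters, but not on $N$, time, the state, or the agents.

## II. Problem Formulation

There are $N$ agents, divided into finitely many types $l$ with fixed proportions $\rho_l>0$. Type $l$ has polynomial utilities $u^{\mathtt A}_l$ and $u^{\mathtt B}_l$. Put $\sigma_v=1$ if agent $v$ plays $\mathtt A$ and $\sigma_v=0$ if she plays $\mathtt B$. Let $x=\frac1N\sum_v\sigma_v$, and let $x_l$ be the fraction of type-$l$ agents who play $\mathtt A$.

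The *contact probabilities* $W_{vw}=W_{wv}\in[0,1]$, $v<w$, are drawn once, independently, from a fixed non-constant law, and $W_{vv}=1$. The law has mean $p$ and variance $s^2>0$, and $\omega$ is the smallest point of its support. Set
$$\delta=1-p,\qquad \eta=s^2/p\le\delta .$$
Agent $v$ earns the utility of her type and strategy, evaluated at her local share
$$y_v=\frac1{d_v}\sum_wW_{vw}\sigma_w,\qquad d_v=\sum_wW_{vw}.$$
Rank the agents by decreasing utility as $v_1,\dots,v_N$, breaking ties by any fixed function of the state.

Each agent is activated by an independent rate-one Poisson clock. An active agent $z$ observes each $w$ independently with probability $W_{zw}$ and copies the highest-ranked agent she observes, possibly herself.

Taking $W\equiv1$ would give the model of [1] in continuous time. Weights in $\{0,1\}$ give the usual imitate-the-best rule, with average payoffs, on the Erdős–Rényi graph $G(N,p)$.

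**Assumption 1.** At a point $q\in(0,1)$, we have $\max_lu_l^{\mathtt A}(q)=\max_lu_l^{\mathtt B}(q)$. The two maxima are attained by unique types $i$ and $j$, possibly equal. With $f=u_i^{\mathtt A}$ and $g=u_j^{\mathtt B}$, the slopes $a=f'(q)$ and $b=g'(q)$ satisfy $a<b$ and $ab\ne0$.

Apart from $ab\neq0$, this describes an attracting interior equilibrium in the sense of [1].

**Example 1.** The six-type population of [1, Example 1] has such an equilibrium at $q\approx0.509$, with $a=-0.75$ and $b=1$.

**Example 2.** The snowdrift game has one type, and $\mathtt A$ means cooperation. After normalizing the payoffs,
$$f(y)=S+(1-S)y,\qquad g(y)=Ty,\qquad 0<S<1<T. \tag{1}$$
Here $0<a<b$ and $q=S/(S+T-1)<1/T$.

A large well-mixed population settles near $q$ in both examples. Does a nearly well-mixed one?

## III. Background

Besides the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, we use three standard results.

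*Freedman's inequality* [11]. If a martingale starts at zero, has jumps at most $J$ in size, and has predictable quadratic variation at most $V$, then
$$\mathbb P(\sup|M|\ge r)\le2\exp\big(-r^2/(2V+2Jr)\big).$$

*Random time change* [12]. Consider counting processes with continuous compensators $\Lambda_k$ and no common jumps. On a possibly enlarged space, they can be written as $\Pi_k(\Lambda_k(t))$, where the $\Pi_k$ are independent unit Poisson processes.

*Cramér's moderate deviations* [13]. Let $X$ be a sum of independent, uniformly bounded variables with total variance $B^2\to\infty$. Then
$$\mathbb P(X-\mathbb EX>\ell B)=(1+o(1))\bar\Phi(\ell)$$
uniformly for $0\le\ell\le o(B^{1/3})$, where $\bar\Phi$ is the standard normal tail.

## IV. Markov Chain and Rank-Based Drift

Given $W$, the state $\sigma$ is a finite Markov chain. Let $\mathcal L$ be its generator. We call $\widehat Y=\mathcal LY+Y$ the *target* of a function $Y$ of the state. The target of $\sigma_z$ is the probability that $z$ chooses $\mathtt A$ when activated:
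$$\tau_z=\sum_{k}\sigma_{v_k}W_{zv_k}\prod_{n<k}(1-W_{zv_n}). \tag{2}$$

Call $h_v=y_v-x$ the *bias* of agent $v$, and define
$$\lambda=p\sum_k\delta^{k-1}\sigma_{v_k},\qquad \phi_{v_k}=p\sum_{n>k}\delta^{n-2}(\sigma_{v_k}-\sigma_{v_n}).$$
Thus $\phi_v\ge0$ for $\mathtt A$-players, $\phi_v\le0$ for $\mathtt B$-players, and
$$|\phi_{v_k}|\le\delta^{k-1},\qquad\sum_v|\phi_v|\le1/p. \tag{3}$$
For $v\ne w$, we also need
$$\kappa_z^{vw}=\max(W_{zv},W_{zw})(W_{zv}-W_{zw})^2,\qquad Q_{vw}=\frac1N\sum_z\kappa^{vw}_z(1-\sigma_z).$$

**Lemma 1.** *Whp the matrix $W$ is* typical*, meaning that it has the following properties.*

1. *$d_v/N=p+O(\varepsilon)$ for every $v$.*
2. *In every state and for every $v$,*
$$\widehat x=\lambda+O(\varepsilon),\qquad\widehat h_v=\eta\phi_v+O(\varepsilon). \tag{4}$$
3. *$\frac1N\sum_z\kappa_z^{vw}W_{zo}\ge p^2s^2-O(\varepsilon)$ for all agents $v\ne w$ and $o$.*

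*Proof.* Part 1 follows from Hoeffding's inequality and a union bound. So does Part 3, because for $z\notin\{v,w,o\}$ the summand has mean at least $p^2s^2$. Indeed, for independent weights $W'$ and $W''$, this mean is at least
$$p\,\mathbb E[W'(W'-W'')^2]\quad\text{or}\quad\mathbb E[W'^2(W'-W'')^2],$$
according as $o\notin\{v,w\}$ or $o\in\{v,w\}$, and $\mathbb E[(W'-W'')^2\mid W']\ge s^2$.

For Part 2, put $k_0=\lceil\log^2N\rceil$. Fix an agent $v$, a list $v_1,\dots,v_{k_0}$, and the strategies of the listed agents. Let $\tau^\circ_z$ be the sum of the first $k_0$ terms in (2). In any state whose ranking begins with this list,
$$0\le\tau_z-\tau_z^\circ\le R_z:=\prod_{k\le k_0}(1-W_{zv_k}).$$

As $z$ ranges over the unlisted agents other than $v$, the triples $(R_z,\tau^\circ_z,W_{zv}\tau^\circ_z)\in[0,1]^3$ are independent. Their means are
$$\big(0,\ \lambda,\ p\lambda+s^2\phi_v\big)+O(1/N).$$
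For the last entry, note that $\tau_z^\circ$ is affine in $W_{zv}$, with a slope that is independent of $W_{zv}$ and has mean $\phi_v+O(1/N)$.

By Hoeffding's inequality, the three averages over $z$ are within $\varepsilon$ of their means, except with probability $\exp(-\Omega(N^{0.1}))$. There are only $\exp(O(\log^3N))$ choices of $v$, the list and its strategies, so whp the estimate holds for all of them. Now (4) follows from $\widehat x=\frac1N\sum_z\tau_z$ and $\widehat y_v=\frac1{d_v}\sum_zW_{zv}\tau_z$. ∎

Equation (4) says that a highly ranked agent pulls her own contacts toward her strategy.

Let $\mathcal G_t$ be the event that, on every subinterval of $[0,t]$ of length at most one, the martingale parts of all the processes $x,x_l,y_v,Q_{vw}$ and $Z$ change by at most $\varepsilon$. The process $Z$ is defined in the proof of Lemma 4. Like the others, it changes only at activations, and then by $O(1/N)$.

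**Lemma 2.** *The event $\mathcal G_{t_{\max}}$ holds whp, uniformly over typical $W$ and initial states. Let $Y$ be a fixed affine combination of the functions $x,x_l,y_v,Q_{vw}$. On $\mathcal G_t$, for $t'\le t$,*
$$Y(t)=e^{-(t-t')}Y(t')+\int_{t'}^te^{-(t-u)}\widehat Y\,du+O(\varepsilon). \tag{5}$$
*Suppose also that $\gamma\geq0$ and that, during $[t',t]$, we have $\widehat Y\le\beta-\gamma+O(\varepsilon)$ whenever $Y>\beta$. Then*
$$Y(t)\le\beta+\Big(e^{-(t-t')}(Y(t')-\beta)-\gamma\big(1-e^{-(t-t')}\big)\Big)_++O(\varepsilon). \tag{6}$$

*Proof.* Each martingale has predictable quadratic variation $O(1/N)$ per unit time. Freedman's inequality bounds the failure probability by $\exp(-\Omega(N^{0.1}))$ for each process and each interval $[k,k+2]$. A union bound gives the first claim.

To obtain (5), integrate $dY=(\widehat Y-Y)du+dM$. Integration by parts on unit intervals shows that $\int_{t'}^t e^{-(t-u)}dM=O(\varepsilon)$.

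For (6), we may assume $Y(t)>\beta$. Apply (5) from the last time that $Y$ crossed $\beta$, or from $t'$ if there was no crossing. ∎

## V. Nearly Well-Mixed Populations

Suppose Assumption 1 holds. Fix $r>0$ so small that $\mathcal J=[q-5r,q+5r]$ lies in $(0,1)$ and has the following properties.

- Every value of $f$ on $\mathcal J$ exceeds every value on $\mathcal J$ of the other $\mathtt A$-utilities, and likewise for $g$.
- On $\mathcal J$ we have $f'/a\ge\frac12$, $g'/b\ge\frac12$ and $g'-f'\ge(b-a)/2$.

Let $\mathcal S$ be the set of states with $|x_l-q|\le r$ for all types $l$.

In this section, $W$ is typical and the initial state is any element of $\mathcal S$, which may depend on $W$. Positive constants $c,C$, with or without subscripts, depend only on the utilities, the $\rho_l$ and $r$, unless stated otherwise. In particular, **they do not depend on the law of the weights**. We take $\delta$ small in terms of these constants, and then $N$ large.

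### A. Confinement

Let $\chi=\sigma_{v_1}$ be the strategy of the highest earner.

**Lemma 3.** *On $\mathcal G_t$, the following hold at each time $t\ge\log N$.*

1. *All of $x,x_l,y_v$ are within $C\delta$ of $q$, and their targets are within $C\delta$ of $\chi$. For $\log N\le t'\le t$,*
$$\Big|\int_{t'}^te^{-(t-u)}\chi\,du-q\big(1-e^{-(t-t')}\big)\Big|\le C\delta. \tag{7}$$
2. *Every agent has $|h_v|\le2\eta$. For each fixed $\theta>0$, at most $3/\theta$ agents have $h_v>\theta\eta$. All but $o(N)$ agents have $h_v=O(\varepsilon)$.*
3. *$Q_{vw}\ge c\eta$ for all $v\ne w$.*
4. *If $t\ge2\log N$, then $|x-q|\le C\eta$.*

*Proof.* In every state, $|h_v|\le(N-d_v)/d_v\le2\delta$. Also $|\tau_z-\chi|\le1-W_{zv_1}$, so $\sum_z|\tau_z-\chi|\le2\delta N$. This proves the claim about targets.

Suppose all $|x_l-q|\le4r$ and all $|h_v|\le H\le r$. Then every type plays both strategies, and the choice of $\mathcal J$ gives
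$$\chi=1\ \text{ if }x<q-CH,\qquad\chi=0\ \text{ if }x>q+CH. \tag{8}$$

Until some $|x_l-q|$ exceeds $4r$, we may use (8) with $H=2\delta$. Then (6) gives $|x-q|\le re^{-t}+C\delta$, and (5) gives $|x_l-x|\le2re^{-t}+C\delta$. So no $|x_l-q|$ ever exceeds $4r$, and both bounds hold throughout. Applying (5) to $x$ yields (7). This proves Part 1.

By (4) and (5),
$$h_v(t)=\eta\int_0^te^{-(t-u)}\phi_v\,du+O(\varepsilon). \tag{9}$$
By (3), these integrals are at most $1$ in absolute value, and their absolute values sum to at most $1/p\le2$. This proves Part 2.

When $\chi=0$, we have $1-\tau_z\ge W_{zv_1}$. Lemma 1 therefore gives $\widehat Q_{vw}\ge(1-\chi)p^2s^2-O(\varepsilon)$. By (5) applied to $x$, we have $\int_0^te^{-(t-u)}(1-\chi)\,du\ge1-q-C\delta$. Part 3 follows from (5) applied to $Q_{vw}$.

Part 4 follows from (6) and (8) with $H=2\eta$, starting at time $\log N$. ∎

### B. Emergence of a Leader

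Assume $0<a<b$. Let $v,w$ be the two highest-ranked $\mathtt A$-players, in that order, and let $o$ be the highest-ranked $\mathtt B$-player. Put $H_{\mathtt A}=h_v$ and $H_{\mathtt B}=h_o$.

In the states described by Lemma 3, $v$ and $w$ have the two largest biases among type-$i$ $\mathtt A$-players, and $o$ has the largest bias among type-$j$ $\mathtt B$-players. Part 2 of that lemma gives $H_{\mathtt A},H_{\mathtt B}\ge-O(\varepsilon)$.

Equation (4) does not by itself force a bias to grow. The top ranks might alternate between long runs of $\mathtt A$-players and long runs of $\mathtt B$-players, which would make every $\phi_v$ negligible. The next lemma excludes this with a potential that resolves single switches.

**Lemma 4.** *There is $c_0>0$ with the following property. Suppose that $\mathcal G_t$ holds, that $\log N\le t'\le t-1$, and that no activation in $(t',t]$ hits one of the current agents $v,w,o$. Then $H_{\mathtt A}(t)\ge c_0\eta$.*

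*Proof.* Put $m=2\max_{\mathcal J}(f'+g')$ and $M=\max(2,4m/a)$. Define
$$V=\frac1N\log\big(e^{Ny_v}+e^{Ny_w}\big),\qquad D=f(\max(y_v,y_w))-g(y_o),$$
$$\Psi=V-x-c_1\eta\,(D-m/N)_+,$$
where $c_1$ is chosen below. A switch changes $N(y_v-y_w)$ by at most $2$, and $D$ by at most $m/N$. Since $|D|\le C\delta$,
$$|\Psi-H_{\mathtt A}|\le C\delta\eta. \tag{10}$$

Let $Z$ be the running sum of the jumps of $\Psi$, where each jump is computed with the triple $(v,w,o)$ frozen at its value just before the jump. A jump counts as zero if the triple is undefined.

For small $\delta$, the expression $V-c_1\eta(D-m/N)_+$ is nondecreasing in each of $y_v,y_w,y_o\in\mathcal J$. This is because the derivative of $V$ in its larger argument is at least $\frac12$. The expression is also symmetric in $y_v,y_w$. Hence, when an agent outside the triple switches, updating the triple can only increase $\Psi$. Under the hypothesis of the lemma, this gives
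$$d\Psi\ge dZ\quad\text{on }(t',t]. \tag{11}$$

We claim that the drift of $Z$ is at least
$$c_2\eta\chi-H_{\mathtt A}-O(\varepsilon). \tag{12}$$
In the following computation the triple is frozen. By convexity,
$$\mathcal LV=\pi\,\mathcal Ly_v+(1-\pi)\,\mathcal Ly_w+R,$$
where $\pi=\partial V/\partial y_v\ge\frac12$ and $R\ge0$ collects the Taylor remainders. Since $\phi_v,\phi_w\ge0$ and $h_w\le h_v$, equation (4) gives
$$\mathcal L(V-x)\ge\tfrac12\eta\phi_v+R-H_{\mathtt A}-O(\varepsilon).$$

If $\chi=0$, then $D\le0$. The last term of $\Psi$ vanishes both before and after any switch, so (12) holds. If $\chi=1$, there are three cases.

*(i) The second-ranked agent plays $\mathtt B$.* Then $\phi_v\ge p$.

*(ii) The second-ranked agent is $w$, and $N(y_v-y_w)\le M$.* Write
$$V=\tfrac12(y_v+y_w)+\tfrac1N\psi\big(N(y_v-y_w)\big),\qquad\psi(u)=\log\big(2\cosh(u/2)\big).$$
We have $\psi''\ge c$ on $[-2,M+2]$. A switch of $z$ changes the argument of $\psi$ by $\pm(W_{zv}-W_{zw})/p+O(\varepsilon)$. Each $\mathtt B$-player $z$ switches at rate at least $\max(W_{zv},W_{zw})$. Therefore $R\ge cQ_{vw}-O(\varepsilon)\ge c\eta$ by Lemma 3.

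In cases (i) and (ii), we thus have $\frac12\eta\phi_v+R\ge c_3\eta$, with $c_3$ independent of $c_1$. The last term of $\Psi$ lowers the drift by at most $c_1\eta m$. Choosing $c_1=c_3/(2m)$ gives (12) in both cases.

*(iii) The second-ranked agent is $w$, and $N(y_v-y_w)>M$.* Then $D\ge f(y_v)-f(y_w)\ge2m/N$. After any one switch, we still have $y_v\ge y_w$ and $D\ge m/N$. By Part 1 of Lemma 3,
$$\mathcal L(D-m/N)_+=\mathcal Lf(y_v)-\mathcal Lg(y_o)\le-(b-a)(1-q)+C\delta.$$
The last term of $\Psi$ now contributes at least $c\eta$ to the drift. This proves (12).

By (10)–(12),
$$d\Psi\ge(c_2\eta\chi-\Psi-C\delta\eta)\,du+dM^Z,$$
where $M^Z$ is the martingale part of $Z$. Also $\Psi(t')\ge-C\delta\eta$. Integrating as in Lemma 2 and using (7) and (10), we obtain
$$H_{\mathtt A}(t)\ge c_2q(1-e^{-1})\eta-C\delta\eta\ge\tfrac12c_2q\eta. \qquad ∎$$

### C. Asymptotic Behavior

**Theorem 1.** *Under Assumption 1, there are $\delta_0,c_*,c,C>0$, depending only on the utilities, the $\rho_l$ and $r$, with the following property. Fix a non-constant weight law with $\delta\le\delta_0$. For all large $N$, the statements below hold uniformly over typical $W$ and initial states in $\mathcal S$. Write*
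$$\mathcal I=[3\log N,t_{\max}],\qquad X=\operatorname{sign}(a)\,(x-q).$$

1. *If $ab<0$, then whp $\sup_{t\in\mathcal I}|x(t)-q|=O(N^{-0.45})$.*
2. *If $ab>0$, then whp $\sup_{t\in\mathcal I}|x(t)-q|\le C\eta$, while*
$$\mathbb P\big(X(t)\ge2c_*\eta\big)\ge c\qquad\text{for every }t\in\mathcal I.$$
3. *If $ab>0$ and $\omega>0$, there is $c_\omega>0$, depending on the law only through $\omega$, such that*
$$\mathbb P\big(X(t)\le c_*\eta\big)\ge c_\omega\qquad\text{for every }t\in\mathcal I.$$
*Moreover, for each $t\in[\log^2N,t_{\max}]$, whp $X$ crosses the interval $[c_*\eta,2c_*\eta]$ at least $c_\omega t$ times during $[0,t]$.*

*Proof.* *Part 1.* Here $a<0<b$. Work on $\mathcal G_{t_{\max}}$ after time $\log N$. By Lemma 3, there is $\beta=O(\varepsilon)$ such that all but $o(N)$ agents have bias at most $\beta$ in absolute value.

Suppose $h_z>\beta$. If $z$ plays $\mathtt B$, then $\phi_z\le0$. If she plays $\mathtt A$, then at least $cN$ type-$i$ $\mathtt A$-players outrank her, because $f$ is decreasing on $\mathcal J$ and dominates the other $\mathtt A$-utilities there. So $\phi_z\le\delta^{cN}$. In both cases $\widehat h_z\le O(\varepsilon)$.

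Since $g$ is increasing, the symmetric argument gives $\widehat h_z\ge-O(\varepsilon)$ when $h_z<-\beta$. By (6), all biases are $O(\varepsilon)$ after time $2\log N$. Now apply (8) and (6) with $H=O(\varepsilon)$.

*Preparation for Parts 2 and 3.* Exchanging the names of the strategies if necessary, assume $0<a<b$. The upper bound in Part 2 is in Lemma 3.

On $\mathcal G_t$ and after time $2\log N$, the quantities $x-q$, $H_{\mathtt A}$ and $H_{\mathtt B}$ are at most $C\eta$ in absolute value. Expanding $f(x+H_{\mathtt A})-g(x+H_{\mathtt B})$ at $q$ gives
$$\chi=1\ \text{ if }X<\xi-C\eta^2,\qquad\chi=0\ \text{ if }X>\xi+C\eta^2, \tag{13}$$
where
$$\xi=\frac{aH_{\mathtt A}-bH_{\mathtt B}}{b-a}.$$
Fix
$$c_*=\frac{ac_0}{4(b-a)},\qquad\theta=\min\Big\{\frac12,\frac{(b-a)c_*}{8b}\Big\},\qquad\nu=\Big\lceil\frac3\theta\Big\rceil,\qquad L=1+\log\frac2\theta.$$
Call the $\nu$ agents with the largest biases *prominent*. By Lemma 3, every other agent has bias at most $\theta\eta$.

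*Part 2.* Consider the event that no activation in $(t-L,t]$ hits a currently prominent agent or one of $v,w,o$. Given the history up to $t-L$, it has probability at least $e^{-(\nu+3)L}$. Suppose it occurs together with $\mathcal G_t$.

On $[t-1,t]$, Lemma 4 gives $H_{\mathtt A}\ge c_0\eta$. We claim that also $H_{\mathtt B}\le2\theta\eta$ there. While an agent plays $\mathtt B$, her bias has target at most $O(\varepsilon)$. If she has played $\mathtt B$ since time $t-L$, her bias is therefore at most $2\eta e^{1-L}+O(\varepsilon)=\theta\eta+O(\varepsilon)$. Otherwise she was not prominent at her last switch, and the same bound follows.

Hence $\xi\ge3c_*\eta$ on $[t-1,t]$, and (13) gives $\chi=1$ whenever $X<\frac52c_*\eta$. Apply (6) to $-x$ with $\gamma=(1-q)/2$. Since $|X(t-1)|\le C\eta$ is small, we get $X(t)\ge2c_*\eta$. Writing $\mathcal F_u$ for the history up to time $u$, we have shown
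$$\mathbb P\big(\{X(t)\ge2c_*\eta\}\cup\mathcal G_t^c\mid\mathcal F_{t-L}\big)\ge e^{-(\nu+3)L}. \tag{14}$$
Together with Lemma 2, this proves Part 2.

*Part 3.* Fix the agents who are prominent at time $t-2\theta$, and let $U(u)$ be the number of them who play $\mathtt A$ at time $u$. The process $U$ increases at rate at most $\nu$. While it is positive, it decreases at rate at least $\omega(1-\chi)$, because an active agent observes the highest earner with probability at least $\omega$.

On $\mathcal G_t$, inequality (7) gives
$$\int_{t-2\theta}^{t-\theta}(1-\chi)\,du\ge(1-q)(1-e^{-\theta})-C\delta\ge\ell:=\tfrac12(1-q)\theta.$$
Condition on $\mathcal F_{t-2\theta}$, and represent the upward and downward jumps of $U$ by independent Poisson processes $\Pi_+$ and $\Pi_-$. The event
$$\Pi_+(2\nu\theta)=0,\qquad\Pi_-(\omega\ell)>\nu$$
has a probability $\pi_\omega>0$ that depends only on $\nu,\theta,\ell,\omega$.

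Suppose this event and $\mathcal G_t$ both occur. Then $U$ does not increase during $[t-2\theta,t]$. If it stayed positive until time $t-\theta$, it would decrease more than $\nu$ times, which is impossible. So $U=0$ throughout $[t-\theta,t]$.

By (3)–(5), every agent outside the fixed set has bias at most $3\theta\eta+O(\varepsilon)$ during $[t-2\theta,t]$. Therefore, on $[t-\theta,t]$, we have $H_{\mathtt A}\le4\theta\eta$ and $\xi\le\frac12c_*\eta+O(\varepsilon)$. By (13), $\chi=0$ whenever $X>\frac34c_*\eta$. Applying (6) to $x$ with $\gamma=q/2$ gives $X(t)\le c_*\eta$. Thus
$$\mathbb P\big(\{X(t)\le c_*\eta\}\cup\mathcal G_t^c\mid\mathcal F_{t-L}\big)\ge\pi_\omega, \tag{15}$$
which proves the first assertion.

Finally, cut $[3\log N,t]$ into blocks of length $2L$. Call a block successful if the event in (14) occurs at its midpoint and the event in (15) at its end. The number of successes stochastically dominates a binomial variable with success probability $e^{-(\nu+3)L}\pi_\omega$. On $\mathcal G_t$, each success contains a crossing. ∎

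For one type, the restriction on time can be removed.

**Corollary 1.** *In the setting of Theorem 1, suppose there is one type. Then the chain cannot leave $\mathcal S$. For typical $W$ and any invariant probability measures $\mu_N$ supported on $\mathcal S$, the share $x$ converges to $q$ in $\mu_N$-probability if and only if $ab<0$. If $ab>0$ and $\omega>0$, then for all large $N$,*
$$c'_\omega\,s^2\le\sqrt{\operatorname{Var}_{\mu_N}(x)}\le C\,s^2,$$
*where $c'_\omega>0$ depends on the law only through $\omega$.*

*Proof.* Recall that $|h_v|\le2\delta$ in every state. If $q-r\le x\le q-r/2$, every $\mathtt A$-player therefore outranks every $\mathtt B$-player. Since agents observe themselves, $x$ cannot decrease there. The upper end is symmetric, so $\mathcal S$ is closed. Now start the chain from $\mu_N$ and apply Theorem 1 at $t=3\log N$, noting that $s^2\le\eta\le2s^2$. ∎

**Revisiting Examples 1 and 2.** The equilibrium of Example 1 has $ab<0$, so it survives weak disorder. No snowdrift equilibrium does. For instance, take weights uniform on $[1-\alpha,1]$, with $\alpha>0$ as small as we like. The stationary standard deviation of the share of cooperators then remains of order $\alpha^2$ as $N\to\infty$.

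## VI. Deterministic Limit on Dense Random Graphs

We now take weights in $\{0,1\}$ and no longer assume that $\delta$ is small. Here $\eta=\delta$. Put $\lambda_k=1-\delta^k$, which is approximately the fraction of the population adjacent to at least one of $k$ given agents.

**Theorem 2.** *Consider the snowdrift game (1) on $G(N,p)$, with $p$ fixed. Suppose that an integer $K$ satisfies*
$$q<\lambda_K<1/T<\lambda_{K+1}. \tag{16}$$
*Let each agent initially cooperate with probability $x_0\in(0,q)$, independently of the others and of the graph. Put $t_q=\log\frac{1-x_0}{1-q}$ and*
$$\bar x(t)=\begin{cases}1-(1-x_0)e^{-t},&t\le t_q,\\ \lambda_K-(\lambda_K-q)e^{-(t-t_q)},&t\ge t_q.\end{cases}$$
*Then whp both of the following hold.*

1. *$\sup_{t\ge0}|x(t)-\bar x(t)|=O(N^{-0.45})$.*
2. *By time $3\log N$, the chain is absorbed in a state whose cooperators are exactly $K$ agents together with their neighbors.*

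The well-mixed solution agrees with $\bar x$ until $t_q$ and then stays at $q$.

Since $\lambda_{k+1}-\lambda_k\le p$, condition (16) holds for every $p<1/T-q$ for which $\log(1-1/T)/\log(1-p)$ is not an integer. The number $K$ is the integer part of this ratio. In particular, $\lambda_K\to1/T$ as $p\to0$ through these values.

*Proof.* *Step 1: Approaching $q$.* Define $t_0$ by $\bar x(t_0)=q-\varepsilon$. Consider the auxiliary process in which every active agent adopts $\mathtt A$. Its adoption times are independent, identically distributed, and independent of the graph. By the Dvoretzky–Kiefer–Wolfowitz inequality, whp $x$ and all the $y_v$ in this process stay within $N^{-0.49}$ of $\bar x(t)$ until $t_0$.

On that event, every $\mathtt A$-player outranks every $\mathtt B$-player, and every agent observes an $\mathtt A$-player. The true process therefore equals the auxiliary one until $t_0$.

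Reset the clock so that $t_0=0$. Call the $K$ highest earners at this time the *leaders*, and put $\Delta=N^{-0.6}$. Apply Lemma A1 to the auxiliary state. Whp it provides levels $\beta_1>\beta_2+2\Delta$ with three properties.

- Each leader's bias exceeds that of every nonleader $\mathtt A$-player by at least $\Delta$.
- The sets $\mathcal A$ and $\mathcal B$ of $\mathtt A$-players and $\mathtt B$-players with bias above $\beta_1$ each have at least $N^{0.3}$ members.
- The set $\mathcal E$ of agents with bias above $\beta_2$ has at most $N^{0.4}$ members.

Let $\zeta$ be the first time that $x>1/T$ or that a nonleader earns at least as much as some leader. The leaders play $\mathtt A$ up to and including time $\zeta$. We work with typical $W$ on $\mathcal G_{2\log N}$, and show that whp $\zeta>2\log N$.

*Step 2: Times beyond $O(\varepsilon)$.* By (4), the agent of rank $k$ satisfies
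$$\widehat y_{v_k}=\alpha_k+\delta^{k-1}\sigma_{v_k}+O(\varepsilon),\qquad\alpha_k=p\sum_{n<k}\delta^{n-1}\sigma_{v_n}. \tag{17}$$
Before $\zeta$, the local share of each leader thus has target $1+O(\varepsilon)$.

For a nonleader $w$ of rank $k$, put $\alpha=\alpha_k$ and $\kappa=\delta^{k-1}\sigma_w$. Then $\lambda\ge\alpha+p\kappa$, so the target of $f(y_w)-g(x)$ is at most
$$f(\alpha+\kappa)-g(\alpha+p\kappa)+O(\varepsilon).$$
The pair $(\alpha,\kappa)$ lies in the triangle $\alpha\ge\lambda_K$, $\kappa\ge0$, $\alpha+\kappa\le1$. At its vertices, this affine function takes the values
$$f(\lambda_K)-g(\lambda_K),\qquad1-T,\qquad1-T\lambda_{K+1}.$$
All three are negative by (1) and (16). By (5), there is a constant $\gamma>0$ such that
$$f(y_w)-g(x)\le O(\varepsilon)-\gamma(1-e^{-t})\qquad(t\le\zeta).$$

All initial biases are $O(\varepsilon)$, so (9) holds from time $0$. Hence all but $o(N)$ agents have bias $O(\varepsilon)$. Before $\zeta$, a positive fraction of the population plays $\mathtt B$. It follows that, after some time $t_1=O(\varepsilon)$, every nonleader $\mathtt A$-player is outranked by $\Omega(N)$ $\mathtt B$-players.

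Between $t_1$ and $\zeta$, both $\lambda-\lambda_K$ and the $\phi_w$ of all nonleaders are therefore exponentially small. The interval $[0,t_1]$ contributes only $O(\varepsilon)$ to (5). Consequently, for $t\le\zeta$,
$$\begin{aligned}x,\ y_w&=\lambda_K-(\lambda_K-q)e^{-t}+O(\varepsilon)&&\text{for nonleaders }w,\\ y_v&=1-(1-q)e^{-t}+O(\varepsilon)&&\text{for leaders }v.\end{aligned} \tag{18}$$
Thus $x<1/T$, and each leader outearns each nonleader by at least
$$(1-e^{-t})\min\{a(1-\lambda_K),\,1-T\lambda_K\}-O(\varepsilon).$$
So there is a deterministic $t_2=O(\varepsilon)$ such that $\zeta\notin[t_2,2\log N]$.

*Step 3: The interval $[0,t_2]$.* Whp no member of $\mathcal E$ is activated in this interval, since $N^{0.4}t_2\to0$. By Freedman's inequality, whp the martingale parts of $x$ and of all the $y_v$ vary by at most $N^{-0.7}$ there. All local shares remain $q+O(\varepsilon)$. Hence, for $t'\le t\le\min(t_2,\zeta)$,
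$$y_w(t)-y_w(t')=\int_{t'}^t(\widehat y_w-q)\,du+o(\Delta),$$
$$h_w(t)-h_w(t')=\delta\int_{t'}^t\phi_w\,du+o(\Delta).$$
Let $y_*$ be the smallest local share among the leaders. Its increments are $(1-q)(t-t')+o(\Delta)$. We check the possible rivals in turn.

*(i) Nonleaders playing $\mathtt A$.* Such an agent either played $\mathtt A$ at time $0$ or lies outside $\mathcal E$. In both cases, she started with $y_w\le y_*-\Delta$. Since $\widehat y_w\le1$, she keeps $y_w\le y_*-\Delta+o(\Delta)$.

*(ii) Members of $\mathcal E$ playing $\mathtt B$.* Initially,
$$g(y_w)-f(y_*)=-(b-a)\varepsilon+O(N^{-0.49})<-a\Delta.$$
Whenever this difference exceeds $-a\Delta/2$, agent $w$ outranks every nonleader $\mathtt A$-player, by (i). Then (17) gives $\widehat y_w=\lambda_K+O(\varepsilon)$. Over any interval $[t',t]$ on which this holds, the difference changes by $(T\lambda_K-1)(t-t')+o(\Delta)\le o(\Delta)$. It therefore stays below $-a\Delta/2+o(\Delta)$.

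*(iii) Agents outside $\mathcal E$.* The members of $\mathcal A$ have $\phi\ge0$, so their biases stay above $\beta_1-o(\Delta)$. As long as an agent $w\notin\mathcal E$ has $h_w\le\beta_2+\Delta$, she either plays $\mathtt B$ or is outranked by all of $\mathcal A$. In both cases $\phi_w\le\delta^{N^{0.3}}$. Thus $h_w\le\beta_2+o(\Delta)$ throughout.

By (3), the average bias over $\mathcal B$ falls by at most $t_2/(pN^{0.3})+o(\Delta)=o(\Delta)$. At every time, some member of $\mathcal B$ therefore has a larger local share than $w$. So the bound in (ii) also covers $w$ whenever she plays $\mathtt B$.

No nonleader catches a leader, and $x=q+O(\varepsilon)$. Hence $\zeta>t_2$, and Step 2 gives $\zeta>2\log N$.

*Step 4: Absorption.* During $[1,2\log N]$, equation (18) shows that the ranking consists of the leaders, then all $\mathtt B$-players, then the remaining $\mathtt A$-players. Each nonleader observes a $\mathtt B$-player, since her local share is less than one. An active agent therefore chooses $\mathtt A$ exactly when she is a leader or is adjacent to one.

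Whp everyone is activated during this interval. The resulting state has the same ranking structure, so it is absorbing. Returning to the original clock, $t_q-t_0=O(\varepsilon)$, and (18) gives the stated trajectory. ∎

**Revisiting Example 2.** Let $S=0.1$ and $T=1.9$, and start with fewer than $10\%$ cooperators. The well-mixed population converges to $q=0.1$. Theorem 2 gives the following limits.

| $p$ | $0.5$ | $0.4$ | $0.3$ | $0.1$ | $\to0$ |
|---|---|---|---|---|---|
| Leaders $K$ | 1 | 1 | 2 | 7 | $\to\infty$ |
| Final share of cooperators | 0.5 | 0.4 | 0.51 | 0.522 | $\to0.526$ |

## VII. Concluding Remarks

For highest-earning imitation, a dense and statistically uniform network need not behave like a well-mixed population. Under weak disorder, a nondegenerate attracting interior equilibrium survives exactly when the highest utility of each strategy falls as that strategy spreads. Otherwise, a few agents come to steer the population. When contact probabilities are bounded away from zero, their rise and fall produces fluctuations that do not shrink with $N$. In the setting of Theorem 2, they remain in place and determine a different limit.

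Several cases are not settled here. When $\omega=0$ and $p$ is close to one, Theorem 1 shows that $x$ does not concentrate at $q$ if $ab>0$, but we have not proved that it keeps swinging. With several types, the results stop at time $t_{\max}$, because rare events can eventually remove a strategy from a whole type. Theorem 2 does not cover starts above $q$, values of $p$ violating (16), or edge probabilities that decay with $N$.

## Appendix

**Lemma A1.** *Fix $K\geq1$ and $p\in(0,1)$, and put $\Delta=N^{-0.6}$. Fix a state whose share $x$ is bounded away from $0$ and $1$, and then draw $G(N,p)$. There are levels $\beta_1>\beta_2+2\Delta$ such that whp the following hold.*

1. *At least $N^{0.3}$ players of each strategy have bias above $\beta_1$.*
2. *At most $N^{0.4}$ agents have bias above $\beta_2$.*
3. *The $K$-th and $(K+1)$-th largest biases among $\mathtt A$-players differ by at least $\Delta$.*

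*Proof.* Put $\varsigma^2=x(1-x)\delta/(pN)$. The event $h_v>\ell\varsigma$ is the event
$$\sum_zW_{vz}(\sigma_z-x-\ell\varsigma)>0.$$
For $1\le\ell\le\log N$, this sum has mean $-pN\ell\varsigma+O(1)$ and variance $p\delta Nx(1-x)+O(\log^2N)$. Both estimates remain valid after conditioning on one weight. Cramér's theorem gives the event probability $(1+o(1))\bar\Phi(\ell)$, with or without that conditioning.

Two distinct agents share only one weight. Hence, uniformly over $v\ne w$ and $\ell,\ell'\in[1,\log N]$,
$$\mathbb P(h_v>\ell\varsigma,\ h_w>\ell'\varsigma)=(1+o(1))\,\bar\Phi(\ell)\bar\Phi(\ell'). \tag{19}$$

Choose $\ell_1,\ell_2$ with $N\bar\Phi(\ell_1)=N^{0.35}$ and $N\bar\Phi(\ell_2)=N^{0.39}$, and put $\beta_k=\ell_k\varsigma$. Then $\beta_1-\beta_2$ is of order $\sqrt{(\log N)/N}$, which is much larger than $\Delta$. Part 1 follows from (19) and Chebyshev's inequality. Part 2 follows from Markov's inequality.

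For Part 3, choose $\ell_0$ with $N\bar\Phi(\ell_0)=1$, and rescale the biases as $\tilde h_v=\ell_0(h_v/\varsigma-\ell_0)$. For fixed $u$, we have $N\,\mathbb P(\tilde h_v>u)\to e^{-u}$. By the same two inequalities, the $K+1$ largest values of $\tilde h$ among $\mathtt A$-players lie in $[-U,U]$, with a limiting probability that tends to one as $U\to\infty$.

Now fix $U$ and $\vartheta\in(0,1)$. Cover $[-U,U]$ by $O(U/\vartheta)$ intervals of length $2\vartheta$, with left endpoints spaced $\vartheta$ apart. By (19) and inclusion–exclusion, the expected number of pairs of agents whose values lie in a given interval is at most $C_U\vartheta^2+o(1)$. So the probability that two values in $[-U,U]$ lie within $\vartheta$ of each other is at most $C'_U\vartheta+o(1)$.

Since $\ell_0\Delta/\varsigma\to0$, Part 3 follows by letting $N\to\infty$, then $\vartheta\to0$, then $U\to\infty$. ∎
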